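# Gap Functions with Lipschitz Error Bounds for Affine Vector Variational Inequalities on Polytopes: A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask which vector variational inequalities have a gap function that can be evaluated in polynomial time and has the same order as the distance to the solution set. We consider affine criteria with integer data on a polytope, and error bound constants of polynomial bit size. Such a gap function is constructed for any number of paramonotone criteria and for two monotone criteria. Unless P = NP, none exists for three monotone criteria or for two arbitrary criteria, even if it is only required to lie between two fixed powers of the distance. The paramonotone case follows from a global Lipschitz error bound on arbitrary polyhedra. This bound holds for set-valued criteria built from linear maps and from maximal monotone mappings that satisfy an angle condition.

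**Keywords** Vector variational inequalities · Set-valued mappings · Scalarization · Gap functions · Error bounds · Computational complexity

## 1 Introduction

Vector variational inequalities (VVI) go back to Giannessi [1]. They express first-order optimality in multiobjective optimization and equilibrium in models with several costs. They are usually analyzed by scalarization, that is, through weighted sums of the criteria [2, 3].

A gap function is nonnegative on the feasible set and vanishes exactly at the solutions. It is useful as a stopping test when it can be evaluated and when its value reflects the distance to the solution set. For a scalar affine variational inequality on a polytope, the natural residual has both properties, whatever the matrix. This follows from results of Robinson [4] and Luo and Tseng [5], which rest on Hoffman's bound [6]. We study how far this fact extends to several criteria.

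Throughout, $\|\cdot\|$ is the maximum norm, $\mathbb B$ is its closed unit ball, and $d$ is the associated distance, with $d(x,\emptyset)=+\infty$. The Euclidean norm and its operator norm are written $|\cdot|$, and $\Delta_m$ is the unit simplex of $\mathbb R^m$. Let

$$K=\{x\in\mathbb R^n: Ax\le b\}$$

be a nonempty polyhedron, where $A$ has nonzero rows $a_1,\dots,a_p$, and let $N_K$ be its normal cone mapping. The criteria $T_1,\dots,T_m:\mathbb R^n\to2^{\mathbb R^n}$ have nonempty, convex and compact values. We consider the following problems.

*Strong Vector Variational Inequality* (SVVI): find $x\in K$ such that

$$\exists\, t_j\in T_j(x),\ j=1,\dots,m:\quad \max_j\langle t_j,y-x\rangle\ge0\quad\forall y\in K.$$

*Weak Vector Variational Inequality* (WVVI): find $x\in K$ such that

$$\forall y\in K\ \ \exists\, t_j\in T_j(x),\ j=1,\dots,m:\quad \max_j\langle t_j,y-x\rangle\ge0 .$$

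Yang and Yao [7] gave gap functions for these problems. Konnov [3] showed that both problems have the same solution set $S$. With $T_0(x)=\operatorname{conv}\bigcup_jT_j(x)$, he proposed the gap function

$$p_{T_0}(x)=\inf_{t\in T_0(x)}\sup_{y\in K}\langle t,x-y\rangle .$$

Li and Mastroeni [8] compared these gap functions and proved that $\sqrt{p_{T_0}}$ has a global error bound when $T_0$ is strongly monotone. Error bounds for other gap functions, again under assumptions of strong monotonicity type, are given in [9, 10]. Merit functions for vector optimization are treated in [11–13]. Semi-algebraic methods [14, 15] need no monotonicity, but they give Hölder exponents that decrease exponentially with the dimension.

The purpose of this paper is to decide when *some* efficiently computable gap function has a good error bound. We consider affine criteria with integer data on a polytope, and we require constants of polynomial bit size, as in Hoffman's bound. The answer is as follows.

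| Criteria | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| paramonotone | Lipschitz | Lipschitz | Lipschitz |
| monotone | Lipschitz | Lipschitz | hard |
| arbitrary | Lipschitz | hard | hard |

Here "Lipschitz" means that some polynomial-time gap function is bounded above and below by multiples of $d(x,S)$. "Hard" means that, unless P = NP, no such function is bounded above and below by multiples of fixed positive powers of $d(x,S)$. The first column is classical. To our knowledge, the other two are new. The first row includes all convex quadratic multiobjective programs on polytopes, a class on which $p_{T_0}$ has no common Hölder exponent.

Section 2 contains the definitions and some known lemmas. Section 3 proves a global Lipschitz error bound for a class of set-valued criteria that contains the affine paramonotone ones. Section 4 treats two monotone criteria, and Sect. 5 proves the hardness results.

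## 2 Gap Functions and Tractable Error Bounds

We begin with the definitions and the known facts used later.

**Lemma 2.1** (Konnov [3]) *The solution sets of SVVI and WVVI both equal*

$$S=\bigcup_{\lambda\in\Delta_m}S(\lambda),\qquad S(\lambda)=\Big\{x\in K: 0\in\sum_j\lambda_jT_j(x)+N_K(x)\Big\}.$$

**Definition 2.1** A function $g:K\to[0,+\infty]$ is a *gap function* if its zero set is $S$. It has a *global Lipschitz error bound* if $d(x,S)\le\mu g(x)$ on $K$ for some $\mu>0$.

**Definition 2.2** An *instance* is a problem in which $K$ is bounded, $T_j(x)=\{F_j(x)\}$ with $F_j(x)=M_jx+q_j$, and $A,b,M_j,q_j$ have integer entries. Its *size* $L$ is the number of bits needed to list all these entries. The instance is:

- (i) *monotone* if $\langle M_jh,h\rangle\ge0$ for all $j$ and $h$;
- (ii) *paramonotone* (see [16]) if, in addition, $\langle M_jh,h\rangle=0$ implies $M_jh=0$.

Symmetric positive semidefinite matrices and positive definite matrices satisfy (ii). For every instance, each $S(\lambda)$ is nonempty, because $K$ is compact.

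We write $u\lesssim v$ if $u\le2^{\pi(L)}v$, where the polynomial $\pi$ is independent of the instance and of all other variables. For example, $\|x\|\lesssim1$ on $K$. We use freely that linear programs are solvable in polynomial time, with optimal solutions and values of polynomial size [17].

**Definition 2.3** Let $\omega$ be a positive integer. A class of instances has a *tractable error bound of order* $\omega$ if there are a polynomial $\pi$ and an algorithm with the following property. Given an instance of the class and a rational $x\in K$, the algorithm runs in time polynomial in their sizes and returns a rational number $g(x)$ such that

$$2^{-\pi(L)}d(x,S)^{\omega}\le g(x)\le2^{\pi(L)}d(x,S)^{1/\omega}.\tag{1}$$

**Remark 2.1** By linear programming duality,

$$p_{T_0}(x)=\min\Big\{\langle\nu,b-Ax\rangle:\ \lambda\in\Delta_m,\ \nu\ge0,\ \sum_j\lambda_jF_j(x)+A^T\nu=0\Big\}.$$

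Hence membership in $S$ is decidable in polynomial time. The first inequality in (1) is the error bound. The second one excludes uninformative choices, such as the function equal to $0$ on $S$ and to $1$ elsewhere. It holds for every gap function with Lipschitz constant $\lesssim1$, in particular for $p_{T_0}$.

**Example 2.1** Let $K=[0,1]^m$, $F_1(x)=x_1e_1$ and $F_j(x)=x_je_j-e_{j-1}$ for $j\ge2$, where the $e_j$ are the coordinate vectors. These criteria are gradients of convex quadratic functions. Suppose that $x\in S(\lambda)$ and that $k$ is the last index with $\lambda_k>0$. The $k$th component of $\sum_j\lambda_jF_j(x)$ is $\lambda_kx_k$, so $x_k=0$.

At $x=(t,\dots,t)$ we therefore have $d(x,S)\ge t$. On the other hand, weights proportional to $t^{j-1}$ give $p_{T_0}(x)\le t^{m+1}$. Thus no fixed $\omega$ makes $p_{T_0}$ satisfy (1) on the paramonotone instances.

The next lemma is a standard quantitative form of Hoffman's bound.

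**Lemma 2.2** *Let $D$ be a real matrix with $s$ columns and let $Z=\{y:Dy\ge e\}$. Then:*

- *(i) If $Z\ne\emptyset$ and the nonzero minors of $D$ have absolute values in $[H_1,H_2]$, where $0<H_1\le1\le H_2$, then*
$$d(y,Z)\le s(H_2/H_1)\|(e-Dy)_+\|\quad\text{for all }y.$$
- *(ii) Whether $Z$ is empty depends only on the signs of the minors of $(D\ \ e)$.*

*Proof* (i) By duality, $d(y,Z)$ is the maximum of $\langle\xi,e-Dy\rangle$ over $\xi\ge0$ with $\|D^T\xi\|_1\le1$. Keeping $D^T\xi$ fixed, we may take the maximizer to be a basic solution. It has at most $s$ nonzero coordinates, and each is at most $H_2/H_1$ by Cramer's rule.

(ii) If $Z\neq\emptyset$, a minimal face of $Z$ contains a point obtained by solving a nonsingular square subsystem as equations and setting the other variables to zero. The slacks at any such point are ratios of minors of $(D\ \ e)$, up to signs that depend only on the positions of the rows and columns. □

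For a positive integer $h$, let $\mathcal A(h)$ be the set of complex algebraic numbers whose minimal polynomial over $\mathbb Z$ has degree at most $h$ and coefficients of absolute value at most $2^h$.

**Lemma 2.3** *There is a polynomial $\kappa$ with positive integer coefficients for which the following statements hold:*

- *(i) Let $f\ne0$ be an integer polynomial of degree at most $h$, with coefficients of absolute value at most $2^h$. Then its roots lie in $\mathcal A(\kappa(h))$. For $\alpha\in\mathcal A(h)$, either $f(\alpha)=0$ or $|f(\alpha)|\ge2^{-\kappa(h)}$.*
- *(ii) Distinct points of $\mathcal A(h)$ are more than $2^{-\kappa(h)}$ apart.*
- *(iii) Given two consecutive multiples of $2^{-\kappa(h)}$ in $[0,1]$, one can decide in time polynomial in $h$ whether the closed interval between them meets $\mathcal A(h)$. If so, the minimal polynomial of this point and its first $k$ binary digits can be computed in time polynomial in $h$ and $k$.*

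Parts (i) and (ii) are the classical bound for factors of polynomials and Liouville's inequalities [18, Appendix A]. Part (iii) is the algorithm of Kannan, Lenstra and Lovász [19], whose output is checked by factorization and Sturm sequences.

## 3 Global Error Bounds for Set-valued Criteria via Scalarization

In this section, $K$ may be unbounded and the data are real. We construct a gap function by applying Konnov's scalarization to enlarged criteria.

**Definition 3.1** Let $0<c\le1$. A set-valued mapping $\Phi$ on a Euclidean space is *$c$-acute* if

$$\langle v-v',z-z'\rangle\ge c\,|v-v'|\,|z-z'|\qquad\text{whenever } v\in\Phi(z),\ v'\in\Phi(z').$$

This is the $\delta$-monotonicity studied in [20]. Strongly monotone Lipschitz mappings are acute. So is every monotone mapping of one variable, with $c=1$, however flat or discontinuous it may be. We assume that

$$T_j(x)=U_j+\sum_{i\in\Gamma_j}B_i^T\Phi_i(B_ix),\qquad j=1,\dots,m,\tag{2}$$

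where the $U_j$ are nonempty compact convex sets, the $\Gamma_j$ are disjoint finite index sets, the $B_i$ are matrices, and the $\Phi_i$ are maximal monotone $c$-acute mappings with nonempty values. This covers the subdifferentials of all finite sums of real convex functions of linear forms. Examples are least squares, logistic and hinge losses, and $\ell_1$ penalties.

For each constraint $l$ we add one more index $i$, with $B_i=a_l^T$ and with $\Phi_i$ the normal cone mapping of $(-\infty,b_l]$. These mappings are $1$-acute, and the sum of $B_i^T\Phi_i(B_ix)$ over the added indices is $N_K(x)$. Let $r$ be the total number of indices.

Fix $\chi\ge1$ such that $|B_i|\le\chi$ for all $i$, and such that for every index set $J$ and every $u\in\mathbb R^n$ there is $e\in\mathbb R^n$ with

$$B_ie=B_iu\quad(i\in J),\qquad |e|\le\chi\max_{i\in J}|B_iu|.\tag{3}$$

A maximum over the empty set is taken to be $0$. Such a $\chi$ exists: take $e=B_J^+B_Ju$, where $B_J$ is the stacked matrix and $B_J^+$ is its pseudoinverse.

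For $x\in K$ and $\delta\ge0$, put

$$T_j^\delta(x)=U_j+\sum_{i\in\Gamma_j}B_i^T\Phi_i\big(B_i(x+\delta\mathbb B)\big),$$

$$N^\delta(x)=\operatorname{cone}\{a_l: b_l-\langle a_l,x\rangle\le\delta\|a_l\|_1\},$$

where cone denotes the generated convex cone, including $0$. We call $\delta$ *admissible* at $x$ if

$$0\in\sum_j\lambda_jT_j^\delta(x)+N^\delta(x)\quad\text{for some }\lambda\in\Delta_m,\tag{4}$$

and we define

$$\gamma(x)=\inf\{\delta\ge0:\delta\text{ is admissible at }x\}.$$

Enlarging a subdifferential over a ball is an idea of Goldstein [21]. See [22] for its use with several objectives, and [23] for a related scalar modulus.

**Theorem 3.1** *Suppose that the criteria have the form (2). Then, for all $x,x'\in K$:*

- *(i) $\gamma(x)\le\gamma(x')+\|x-x'\|$.*
- *(ii) $\gamma(x)\le d(x,S)\le\mu\,\gamma(x)$, where $\mu=\sqrt n\,\chi^2(3\chi^2/c)^r$.*

*In particular, $S\neq\emptyset$ if and only if $\gamma$ is finite at some point. In that case, $\gamma$ is a Lipschitz gap function for SVVI and WVVI with a global Lipschitz error bound.*

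*Proof* If $\eta=\|x-x'\|$, then $T_j^\delta(x')\subseteq T_j^{\delta+\eta}(x)$ and $N^\delta(x')\subseteq N^{\delta+\eta}(x)$. This proves (i). By Lemma 2.1, $0$ is admissible at every solution, so (i) gives the first inequality in (ii). The set $S$ is closed, because the $T_j$ are locally bounded and have closed graphs.

It remains to prove the second inequality. Let $\delta$ and $\lambda$ satisfy (4). Put $\Psi_i=\lambda_j\Phi_i$ for $i\in\Gamma_j$, and $\Psi_i=\Phi_i$ for the indices of the constraints. Every $\Psi_i$ is $c$-acute. There are $q\in\sum_j\lambda_jU_j$, points $x_i$ and vectors $v_i$ such that

$$q+\sum_iB_i^Tv_i=0,\qquad v_i\in\Psi_i(B_ix_i),\qquad\|x_i-x\|\le\delta .$$

Here, for a constraint with a positive multiplier in (4), we choose $x_i\in x+\delta\mathbb B$ on its boundary hyperplane. For the other constraints we take $x_i=x$ and $v_i=0$.

The mapping $\Theta(y)=q+\sum_iB_i^T\Psi_i(B_iy)$ is the sum of $N_K$ and of maximal monotone mappings with full domain. It is therefore maximal monotone [24, Chap. 12]. By Minty's theorem, for each $\varepsilon>0$ there is $u$ with $-\varepsilon u\in\Theta(x+u)$. Choose corresponding elements $v_i'\in\Psi_i(B_i(x+u))$, and put $w_i=v_i'-v_i$ and $h_i=B_i(x_i-x)$. Then

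$$\varepsilon u+\sum_iB_i^Tw_i=0,\qquad\langle w_i,B_iu-h_i\rangle\ge c\,|w_i|\,|B_iu-h_i|.\tag{5}$$

We claim that $|u|\le\mu\delta$. Set

$$R=3\chi^2/c,\qquad t_k=R^k\chi\sqrt n\,\delta,\qquad J_k=\{i:|B_iu|\le t_k\}.$$

The sets $J_k$ increase, so $J_k=J_{k+1}$ for some $k\le r$. Take $e$ from (3) with $J=J_k$, so that $|e|\le\chi t_k$.

For $i\in J_k$ we have $B_i(u-e)=0$. For $i\notin J_k$ we have $|B_iu|>Rt_k$ and $|h_i|\le t_k$, and hence

$$\begin{aligned}\langle w_i,B_i(u-e)\rangle&=\langle w_i,B_iu-h_i\rangle+\langle w_i,h_i-B_ie\rangle\\&\ge|w_i|\,t_k\,\big(c(R-1)-1-\chi^2\big)\ge0 .\end{aligned}$$

Multiplying the equation in (5) by $u-e$, we obtain $\langle u,u-e\rangle\le0$. Therefore $|u|\le|e|\le\chi t_r=\mu\delta$, as claimed.

This bound does not depend on $\varepsilon$. Let $x^*$ be a cluster point of $x+u$ as $\varepsilon\downarrow0$. Since the graph of $\Theta$ is closed, $0\in\Theta(x^*)$. Thus $x^*\in S(\lambda)$ and $\|x-x^*\|\le\mu\delta$. Taking the infimum over admissible $\delta$ completes the proof. □

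**Remark 3.1** The essential point is that the estimate is uniform in $\lambda$, up to the boundary of the simplex. Estimates independent of the weights are known for weighted least squares (Stewart [25], Todd [26]) and for separable convex programs (Hochbaum and Shanthikumar [27]). The claim in the proof is an estimate of this kind for blocks that need be neither separable nor gradients.

**Remark 3.2** For affine criteria and $K=\mathbb R^n$, consider the mapping

$$x\mapsto\{(F_1(x'),\dots,F_m(x')):x'\in x+\delta\mathbb B\},$$

which in general is not a product. A point $x$ is a strong solution of its VVI exactly when $d(x,S)\le\delta$. It is a weak solution exactly when $\delta$ is admissible at $x$. Thus, where it applies, Theorem 3.1 says that weak solutions become strong ones once $\delta$ is multiplied by a constant.

For flow problems, the usual cycle argument gives a constant that does not depend on the costs.

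**Corollary 3.1** *Let $K$ be the set of flows in a directed graph with $n$ arcs, subject to node balances and arc bounds. Let $T_j(x)=\prod_{k=1}^n\phi_{jk}(x_k)$, where the $\phi_{jk}$ are maximal monotone mappings on $\mathbb R$ with nonempty values. If these mappings are taken as the blocks in (2), then $\gamma(x)\le d(x,S)\le n\gamma(x)$ on $K$.*

*Proof* It suffices to show that $\|u\|\le n\delta$ in the preceding proof. The circulation $u$ is a sum of at most $n$ cycle flows whose signs agree with those of $u$. If $\|u\|>n\delta$, one of them, say $u'$, carries more than $\delta$.

For the balance constraints, $B_iu'=0$. Every other $B_i$ is a coordinate functional up to sign, and $|h_i|\le\delta$. So either $B_iu'=0$, or $B_iu-h_i$ has the sign of $B_iu'$. In both cases $w_iB_iu'\ge0$. Now (5) gives $\langle u,u'\rangle\le0$, a contradiction. □

**Corollary 3.2** *The class of all paramonotone instances, with any number of criteria, has a tractable error bound of order $1$.*

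*Proof* Let $B_j$ be the orthogonal projector onto the range of $M_j+M_j^T$. By paramonotonicity, $M_j$ and $M_j^T$ vanish on $\ker B_j$. Hence $M_j=B_j^T\Phi_jB_j$, where $\Phi_j=M_j+\mathrm{Id}-B_j$ is positive definite.

All these matrices are rational and of polynomial size. The nonzero singular values of such a matrix, and their reciprocals, are $\lesssim1$. Applying this to $\Phi_j$, to $\Phi_j+\Phi_j^T$ and to the stacked matrices $B_J$, we get $1/c\lesssim1$ and $\chi\lesssim1$. Since $r=m+p$, Theorem 3.1 holds with $\mu\lesssim1$.

Here $T_j^\delta(x)=F_j(x)+\delta M_j\mathbb B$. So $\delta$ is admissible if and only if the system

$$\lambda\in\Delta_m,\qquad\|y_j\|\le\delta\lambda_j,\qquad-\sum_j\big(\lambda_jF_j(x)+M_jy_j\big)\in N^\delta(x)$$

has a solution $(\lambda,y_1,\dots,y_m)$. This is a linear feasibility problem.

If $x\in S$, return $0$. Otherwise, an admissible $\delta$ either is at least the smallest positive number among the $(b_l-\langle a_l,x\rangle)/\|a_l\|_1$, or satisfies

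$$d\big(0,T_0(x)+N_K(x)\big)\lesssim\delta .$$

The left-hand side is the positive optimal value of a linear program of polynomial size. Also $\gamma(x)\le\operatorname{diam}K\lesssim1$. Thus polynomially many tests find the least admissible integer power of $2$. It lies in $[\gamma(x),2\gamma(x)]$, and we return it. □

## 4 Error Bounds for Two Monotone Criteria

In this section, we consider instances with $m=2$. For $\sigma\in[0,1]$, write

$$F_\sigma(x)=M_\sigma x+q_\sigma$$

for the weighted sum of the criteria with weights $(1-\sigma,\sigma)$, and $S(\sigma)$ for its solution set. The difficulty is that the Hoffman constants of these scalar problems may be unbounded near certain values of $\sigma$.

For $I\subseteq\{1,\dots,p\}$ and $x\in K$, put $N_I=\operatorname{cone}\{a_l:l\in I\}$ and

$$\begin{aligned}r_I(x,\sigma)&=\max_{l\in I}\,(b_l-\langle a_l,x\rangle)+d(-F_\sigma(x),N_I),\\ S_I(\sigma)&=\{x\in K:r_I(x,\sigma)=0\},\\ \rho_I(x,\sigma)&=\min\{1,d(x,S_I(\sigma))\}.\end{aligned}$$

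Then $S(\sigma)=\bigcup_IS_I(\sigma)$. The function $r_I$ is convex in $\sigma$, and its Lipschitz constant on $K\times[0,1]$ is $\lesssim1$. At rational arguments, $r_I$ and $\rho_I$ can be evaluated, and $r_I(x,\cdot)$ can be minimized, by linear programming. Since $S\ne\emptyset$ and $\operatorname{diam}K\lesssim1$,

$$d(x,S)\lesssim\rho_I(x,\sigma).\tag{6}$$

We can write $N_I=\{v:\langle\zeta,v\rangle\le0\ \ \forall\zeta\in Z_I\}$, where $Z_I$ is a finite set of integer vectors of norm $\lesssim1$ [17, Chap. 10]. This set is used only in the analysis, and its cardinality does not matter. Let $C_I(\sigma)$ be the cone of all $y=(z,t)\in\mathbb R^{n+1}$ such that

$$t\ge0,\qquad Az\le tb,\qquad\langle a_l,z\rangle\ge tb_l\ \ (l\in I),\qquad\langle\zeta,M_\sigma z+tq_\sigma\rangle\ge0\ \ (\zeta\in Z_I).$$

We write this system as $(P_I+\sigma Q_I)y\ge0$. The matrices $P_I,Q_I$ are integer, with entries of absolute value $\lesssim1$. Let $v_I(y,\sigma)$ be the largest violation of these inequalities at $y$. For $x\in K$,

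$$v_I((x,1),\sigma)\lesssim r_I(x,\sigma),\qquad\rho_I(x,\sigma)\lesssim d\big((x,1),C_I(\sigma)\big).\tag{7}$$

The first estimate is immediate. For the second, let $(z,t)\in C_I(\sigma)$ be at distance $\eta$ from $(x,1)$. If $\eta>1/2$, use $\rho_I\le1$. Otherwise, $z/t\in S_I(\sigma)$ and $\|z/t-x\|\le2(1+\|x\|)\eta$.

Each minor of $P_I+\sigma Q_I$ is an integer polynomial in $\sigma$ of degree at most $n+1$, with coefficients of absolute value $\lesssim1$. By Lemma 2.3(i), we can fix $h$, polynomial in $L$, such that $\mathcal A(h)$ contains the roots of all these polynomials that are not identically zero, for all $I$.

Let $E$ be the set of points of $[0,1]$ that belong to $\mathcal A(h)$ or are multiples of $2^{-\kappa(h)}$. Then $0,1\in E$ and $E\subseteq\mathcal A(\kappa(h))$. A *cell* is an open interval between consecutive points of $E$.

The next lemma is the main step. Part (ii) says that a large Hoffman constant does no harm at points that lie in $S_I(\sigma')$ for another weight $\sigma'$ of the same cell.

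**Lemma 4.1** *For any instance with two criteria and any $I$, the estimate $\rho_I(x,\sigma)\lesssim r_I(x,\sigma)$ holds in each of the following cases:*

- *(i) $\sigma\in E$ and $x\in K$.*
- *(ii) $\sigma$ and $\sigma'$ lie in the same cell, and $x\in S_I(\sigma')$.*

*Proof* We omit the index $I$ from $P,Q,C$ and $v$.

(i) By Lemma 2.3(i), the nonzero minors of $P+\sigma Q$ have absolute values $\gtrsim1$. Apply Lemma 2.2(i) and (7).

(ii) Let $\alpha$ be an endpoint of the cell nearest to $\sigma$. Put $\eta=|\sigma-\alpha|$ and $\eta'=|\sigma'-\alpha|$, so that $\eta,\eta'\in(0,1]$.

Consider a minor $f$ that is not identically zero. Its real roots are at distance at least $\eta$ from $\sigma$. Its other roots have imaginary parts of absolute value $\gtrsim1$, by Lemma 2.3(ii) applied to a root and its conjugate. Its leading coefficient is a nonzero integer, so $|f(\sigma)|\gtrsim\eta^{n+1}$. Lemma 2.2(i) gives

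$$d(y,C(\sigma))\lesssim\eta^{-(n+1)}v(y,\sigma)\qquad\text{for all }y.\tag{8}$$

We now show that $(x,1)$ can be corrected so as to gain a factor $\eta^{n+1}$ in the violation.

Put $D_0=P+\alpha Q$. Put $D_1=Q$ if $\sigma>\alpha$, and $D_1=-Q$ otherwise. Since $\sigma$ and $\sigma'$ lie on the same side of $\alpha$,

$$P+\sigma Q=D_0+\eta D_1,\qquad P+\sigma'Q=D_0+\eta'D_1.$$

Define cones by

$$W_0=\mathbb R^{n+1},\qquad W_{k+1}=\{y: D_0y'+D_1y\ge0\ \text{ for some }y'\in W_k\}.$$

By induction, $W_{k+1}\subseteq W_k$. Taking $y'=y/\eta'$, we also see by induction that $C(\sigma')\subseteq W_k$ for all $k$.

We claim that, for $0\le k\le n$ and $y\in W_{k+1}$, there is $y^+\in W_k$ with

$$\|y^+-y\|\lesssim v(y,\sigma),\qquad v(y^+,\sigma)\lesssim\eta\,v(y,\sigma).\tag{9}$$

To see this, consider the following system in the unknowns $y_0,\dots,y_k$:

$$D_0y_i+D_1y_{i+1}\ge0\quad(0\le i<k),\qquad D_0y_k\ge-\eta D_1y.\tag{10}$$

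It is feasible, because $\eta y\in W_{k+1}$. Since also $y\in W_k$, there is a tuple with $y_k=y$ that satisfies the first $k$ blocks. This tuple violates the last block by $v(y,\sigma)$.

The coefficient matrix of (10) has at most $(n+1)^2$ columns and does not involve $\eta$. Its minors are values at $\alpha$ of integer polynomials of degree at most $(n+1)^2$, with coefficients of absolute value $\lesssim1$. By Lemmas 2.3(i) and 2.2(i), the system has a solution whose last block $y^+$ satisfies the first estimate in (9). Moreover, $y^+\in W_k$ and

$$(D_0+\eta D_1)y^+\ge\eta D_1(y^+-y).$$

This gives the second estimate in (9) and proves the claim.

Start from $y=(x,1)\in C(\sigma')\subseteq W_{n+1}$ and apply (9) for $k=n,\dots,0$. A product of $n+1$ factors $2^{\pi(L)}$ is again $\lesssim1$. We therefore reach a point $\bar y$ with

$$\|\bar y-y\|\lesssim v(y,\sigma),\qquad v(\bar y,\sigma)\lesssim\eta^{n+1}v(y,\sigma).$$

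By (8), $d(y,C(\sigma))\lesssim v(y,\sigma)$. The conclusion follows from (7). □

**Remark 4.1** The cones $W_k$ are an analogue, for inequalities, of the subspaces that Wong [28] associated with a matrix pencil.

Monotonicity enters only through the next lemma.

**Lemma 4.2** *Suppose that the instance is monotone. For each cell, there is an index set $J$ such that $S(\sigma)=S_J(\sigma)$ for all $\sigma$ in the cell. It can be computed in polynomial time from the instance and any rational point of the cell.*

*Proof* Let $J(\sigma)$ be the set of constraints that are active on the whole of $S(\sigma)$. For $x,x'\in S(\sigma)$, the numbers $\langle F_\sigma(x),x'-x\rangle$ and $\langle F_\sigma(x'),x-x'\rangle$ are nonnegative. Their sum is nonpositive by monotonicity, so both vanish.

Write $-F_\sigma(x)=A^T\nu$ with $\nu\ge0$ and $\langle\nu,b-Ax\rangle=0$. Then $\langle\nu,b-Ax'\rangle=0$ for all $x'\in S(\sigma)$, so $\nu$ is supported in $J(\sigma)$. Hence $S(\sigma)=S_{J(\sigma)}(\sigma)$.

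Since $K$ is bounded, every nonzero $(z,t)\in C_I(\sigma)$ has $t>0$. Thus $l\notin J(\sigma)$ if and only if, for some $I$, there is $(z,t)\in C_I(\sigma)$ with $tb_l-\langle a_l,z\rangle\ge1$. This is a system $(P_I+\sigma Q_I)y\ge e$, where $e$ is a coordinate vector. The minors of its augmented matrix are constants or, up to sign, minors of $P_I+\sigma Q_I$. Their signs are constant on the cell, so $J(\sigma)$ is constant there by Lemma 2.2(ii).

Finally, for rational $\sigma$, consider the convex quadratic program

$$\min\ \langle F_\sigma(x),x\rangle+\langle b,\nu\rangle\quad\text{subject to}\quad Ax\le b,\ \ \nu\ge0,\ \ F_\sigma(x)+A^T\nu=0 .$$

Its objective equals $\langle\nu,b-Ax\rangle$ on the feasible set, so its optimal set projects onto $S(\sigma)$. One optimal point can be found in polynomial time [29]. The optimal set consists of the feasible points at which $(M_\sigma+M_\sigma^T)x$ and $\langle q_\sigma,x\rangle+\langle b,\nu\rangle$ have the same values as at that point. Maximizing each slack over this polyhedron determines $J(\sigma)$. □

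We can now define the gap function. For $x\in K$, list the constraints in order of increasing slack $b_l-\langle a_l,x\rangle$. Let $\mathcal I(x)$ consist of the $p+1$ initial segments of this list. For each $I\in\mathcal I(x)$, proceed as follows, breaking ties by any fixed rule.

1. Find a minimizer $\hat\sigma$ of $r_I(x,\cdot)$ on $[0,1]$.
2. Find a cell $(\alpha,\beta)$ whose closure contains $\hat\sigma$, and its index set $J$ from Lemma 4.2.
3. Find a minimizer $\tilde\sigma$ of $r_J(x,\cdot)$ on $[0,1]$.

Then put

$$g_I(x)=\min\{r_I(x,\alpha),\ r_I(x,\beta),\ r_J(x,\alpha),\ r_J(x,\beta),\ \rho_J(x,\tilde\sigma)\},$$

$$g(x)=\min_{I\in\mathcal I(x)}g_I(x).$$

**Theorem 4.1** *For monotone instances with two criteria, the following statements hold:*

- *(i) $d(x,S)\lesssim g(x)\lesssim d(x,S)$ for all $x\in K$.*
- *(ii) For rational $x$, the value $g(x)$ can be computed within a factor $2$ in polynomial time.*

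*Consequently, this class has a tractable error bound of order $1$.*

*Proof* (i) By (6) and Lemma 4.1(i), each of the five terms defining $g_I(x)$ is $\gtrsim d(x,S)$.

Conversely, choose $\sigma^*$ and $x^*\in S(\sigma^*)$ with $\|x-x^*\|=d(x,S)=:\delta$. Let $I$ be the shortest segment in $\mathcal I(x)$ that contains all constraints active at $x^*$. These constraints have slacks $\lesssim\delta$ at $x$, and hence so do all constraints in $I$. Since $-F_{\sigma^*}(x^*)\in N_I$, we obtain $r_I(x,\sigma^*)\lesssim\delta$. Consider steps 1–3 for this $I$.

Suppose that $\sigma^*\notin(\alpha,\beta)$. Then $\alpha$ or $\beta$ lies in the closed interval between $\hat\sigma$ and $\sigma^*$. By convexity, the value of $r_I(x,\cdot)$ at that endpoint is at most $r_I(x,\sigma^*)$. So $g(x)\lesssim\delta$.

Suppose now that $\sigma^*\in(\alpha,\beta)$. Then $x^*\in S_J(\sigma^*)$ by Lemma 4.2, and therefore

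$$r_J(x,\tilde\sigma)\le r_J(x,\sigma^*)\lesssim\delta.$$

If $\tilde\sigma\notin(\alpha,\beta)$, the same convexity argument applies to $r_J$. If $\tilde\sigma\in(\alpha,\beta)$, Lemma 4.1(ii) and the Lipschitz continuity of $r_J$ give

$$\rho_J(x,\tilde\sigma)\le\delta+\rho_J(x^*,\tilde\sigma)\lesssim\delta+r_J(x^*,\tilde\sigma)\lesssim\delta .$$

Thus $g(x)\lesssim\delta$ in every case.

(ii) If $x\in S$, return $0$. Assume that $x\notin S$. Steps 1 and 3, and the evaluation of $\rho_J(x,\tilde\sigma)$, are linear programs.

For step 2, apply Lemma 2.3(iii) to a grid interval containing $\hat\sigma$. It contains at most one point of $\mathcal A(h)$. That point can be compared with $\hat\sigma$ by evaluating its minimal polynomial, which identifies the cell. The cell has length $\gtrsim1$ by Lemma 2.3(ii). Hence we can find in it a rational point of polynomial size and apply Lemma 4.2.

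Since $x\notin S$, the minimum values of $r_I(x,\cdot)$ and $r_J(x,\cdot)$ are positive rationals of polynomial size. These functions have Lipschitz constants $\lesssim1$. So polynomially many digits of $\alpha$ and $\beta$ give the other four terms within a factor $2$. □

**Remark 4.2** Unlike $\gamma$, the function $g$ is not claimed to be continuous, and its evaluation is not claimed to be fast in practice.

For one criterion, monotone or not, $r_I$ does not depend on $\sigma$. Then (6), Lemma 4.1(i) and the choice of $I$ in the proof above show that $\min_{I\in\mathcal I(x)}r_I(x,0)$ satisfies (1) with $\omega=1$. This is the classical scalar result of [4, 5], with the size of the constant made explicit.

## 5 Characterization of the Classes with Tractable Error Bounds

In this section, we show that the remaining cases are hard, by reduction from 3-satisfiability.

Let $\mathcal F$ be a Boolean formula in $N$ variables, in conjunctive normal form with three literals per clause. For a clause $C$, let $\ell_C(z,\tau)$ be the sum over its literals of $z_i$, for the $i$th variable, or $\tau-z_i$, for its negation. Consider the following system in $z\in\mathbb R^N$ and $s\in\mathbb R$:

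$$\begin{gathered}0\le z_N\le\tau,\qquad z_{i+1}\le5z_i\le5\tau-z_{i+1}\quad(i<N),\\ 5\ell_C(z,\tau)\ge4\tau\quad\text{for every clause }C,\\ z_1=s\tau,\qquad(1-s)z_1=4\sum_{i=2}^N25^{1-i}z_i .\end{gathered}\tag{11}$$

That a single nonconvex product can encode an NP-hard problem goes back to Pardalos and Vavasis [30]. The first line of (11) describes a Klee–Minty cube. The fact that a planar projection of this cube can retain all its vertices appears in [31].

**Lemma 5.1** *Let $\tau>0$. Then (11) is solvable if and only if $\mathcal F$ is satisfiable. Every solution has $z\in[0,\tau]^N$ and $s\in[0,1]$.*

*Proof* By homogeneity in $(z,\tau)$, assume that $\tau=1$. The first line gives $z\in[0,1]^N$, and the last line gives $s=z_1$. Put

$$\theta_i=\Big(z_i-\frac{z_{i+1}}5\Big)\Big(1-\frac{z_{i+1}}5-z_i\Big)\quad(i<N),\qquad\theta_N=z_N(1-z_N).$$

These numbers are nonnegative. For $i<N$,

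$$z_i(1-z_i)=\theta_i+\tfrac1{25}z_{i+1}(1-z_{i+1})+\tfrac4{25}z_{i+1}.$$

It follows that

$$z_1(1-z_1)-4\sum_{i=2}^N25^{1-i}z_i=\sum_{i=1}^N25^{1-i}\theta_i .$$

So the last equation in (11) holds exactly when $z_N\in\{0,1\}$ and $z_i\in\{z_{i+1}/5,\,1-z_{i+1}/5\}$ for all $i<N$.

These $2^N$ points correspond to the truth assignments, with $z_i\ge4/5$ meaning true and $z_i\le1/5$ meaning false. A satisfied clause has $\ell_C\ge4/5$, and an unsatisfied clause has $\ell_C\le3/5$. □

**Theorem 5.1** *Given $\mathcal F$ and an integer $k\ge2$, one can construct, in time polynomial in $k$ and the size of $\mathcal F$, an instance on a unit cube of either of the following kinds:*

- *(a) an instance with three criteria whose matrices are skew-symmetric;*
- *(b) an instance with two criteria.*

*Its variables are $x=(z,w,u)$, with $w\in\mathbb R^k$. For every $\varepsilon\in(0,1/2]$, the point*

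$$x_\varepsilon=\big(0,(\varepsilon,\varepsilon^2,\dots,\varepsilon^{k-1},0),0\big)$$

*satisfies $d(x_\varepsilon,S)\le\varepsilon^k$ if $\mathcal F$ is satisfiable, and $d(x_\varepsilon,S)\ge\varepsilon$ otherwise.*

*Proof* Write $y=(z,w)$ and $\tau=w_k$. Both constructions use the equations

$$w_1=\sigma,\qquad w_{i+1}=\sigma w_i\quad(i<k),\tag{12}$$

which imply $\tau=\sigma^k$.

(a) For $\lambda\in\Delta_3$, put $s=2\lambda_1$ and $\sigma=\lambda_2$. Replace each equation in (11) and (12) by two inequalities, and clear denominators. Using $\sum_j\lambda_j=1$, we can write the resulting system as

$$\sum_j\lambda_j(G_jy+f_j)\ge0,\tag{13}$$

with integer $G_j$ and $f_j$ of polynomial size. Let $u$ have one coordinate for each row of (13). On the unit cube, define

$$F_j(y,u)=(-G_j^Tu,\ G_jy+f_j),\qquad j=1,2,3 .$$

The matrices of these criteria are skew-symmetric.

Suppose that $\mathcal F$ is satisfiable. Put $\sigma=\varepsilon$ and $w_i=\varepsilon^i$, and take $(z,s)$ from Lemma 5.1 with $\tau=\varepsilon^k$. Then $\lambda=(s/2,\ \varepsilon,\ 1-s/2-\varepsilon)$ belongs to $\Delta_3$, and (13) holds. At $(y,0)$, the $y$-components of $\sum_j\lambda_jF_j$ vanish and its $u$-components are nonnegative. Hence $(y,0)\in S$, and its distance from $x_\varepsilon$ is $\varepsilon^k$.

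Conversely, let $x=(z,w,u)\in S(\lambda)$ satisfy $\|x-x_\varepsilon\|<\varepsilon$. Every coordinate of $u$ is less than $1$, so the variational inequality implies (13). Moreover, $\sigma=w_1>0$, so $\tau>0$. By Lemma 5.1, $\mathcal F$ is satisfiable.

(b) For $\lambda\in\Delta_2$, put $\sigma=\lambda_2$. Let (13) now represent (12) together with the inequalities $\ell_C(z,\tau)\ge\tau$ for all clauses $C$. With $\mathbf 1=(1,\dots,1)$, define on the unit cube

$$F_j(z,w,u)=(\tau\mathbf 1-z,\ 0,\ G_jy+f_j),\qquad j=1,2 .$$

Given a satisfying assignment $z^*\in\{0,1\}^N$, put $\sigma=\varepsilon$, $w_i=\varepsilon^i$, $z=\varepsilon^kz^*$ and $u=0$. Then (13) holds. Each component $\tau-z_i$ is nonnegative, and it vanishes when $z_i>0$. So this point is a solution, at distance $\varepsilon^k$ from $x_\varepsilon$.

Conversely, let $x\in S(\lambda)$ satisfy $\|x-x_\varepsilon\|<\varepsilon$. As before, (13) holds and $\tau>0$. Since $z_i<1$, the variational inequality forces $z_i=0$ or $z_i=\tau$. Hence $z/\tau$ is a satisfying assignment. □

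**Remark 5.1** Apply construction (a) only to (12) and the equation $w_k=0$, with no variables $z$. Since only the parameter $\sigma$ occurs, two skew-symmetric criteria suffice. For them, $d(x_\varepsilon,S)\ge\varepsilon$ and $p_{T_0}(x_\varepsilon)\le\varepsilon^k$. Thus $p_{T_0}$ cannot replace $g$ in Theorem 4.1, even with a fixed Hölder exponent.

We can now state the classification.

**Theorem 5.2** *The following statements hold:*

- *(i) Each of these classes has a tractable error bound of order $1$: the paramonotone instances with any number of criteria, the monotone instances with two criteria, and the instances with one criterion.*
- *(ii) Suppose that $\mathrm P\ne\mathrm{NP}$. For each fixed $m\ge3$, the monotone instances with $m$ criteria have no tractable error bound of any order. For each fixed $m\ge2$, the same is true of the class of all instances with $m$ criteria. Both assertions remain true when $K$ is required to be a unit cube.*

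*Proof* Part (i) follows from Corollary 3.2, Theorem 4.1 and Remark 4.2.

For (ii), note that repeating a criterion does not change $S$. It therefore suffices to consider the two kinds of instances in Theorem 5.1. Suppose that one of them has a tractable error bound of order $\omega$. We may assume that $\pi$ has nonnegative integer coefficients.

Given $\mathcal F$, construct the instance with $k=2\omega^2$, let $L$ be its size, and put $\varepsilon=2^{-2\pi(L)-1}$. The instance does not depend on $\varepsilon$, and $x_\varepsilon$ has polynomial size. If $\mathcal F$ is satisfiable, (1) gives

$$g(x_\varepsilon)\le2^{\pi(L)}\varepsilon^{2\omega}<2^{-\pi(L)}\varepsilon^{\omega}.$$

If $\mathcal F$ is not satisfiable, (1) gives $g(x_\varepsilon)\ge2^{-\pi(L)}\varepsilon^\omega$. One evaluation of $g$ thus decides 3-satisfiability in polynomial time, which contradicts $\mathrm P\ne\mathrm{NP}$. □
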